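\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ts}{T_{\mathrm{s}}}
\newcommand{\mus}{\mu_{\mathrm{s}}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}

\begin{document}

\title{On Storage Allocation in Exponential Fork-Join Systems: The Exact Threshold Between Replication and Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When requests do not queue and service times are exponential and independent of the amount stored, replication is known to be the fastest quasi-symmetric allocation of an integer storage budget. We determine how this changes when Poisson requests queue at the nodes. With all nodes accessible and fork-join scheduling, there is a single threshold, the same for every budget and code length: the arrival rate $\lambda$ equals the service rate $\mu$ of one node. Below it, each increase in spreading raises the mean download time, and replication is optimal among all allocations and scheduling policies. Above it and up to capacity, each increase in spreading lowers every moment of the download time. If there are enough nodes to store one coded block on each, that allocation is then the unique optimum. For a random set of accessible nodes that stays fixed on the time scale of the queue, we show that replication maximizes the service rate whenever $\lambda\le\mu$, and that $\mu$ is the largest threshold valid for all budgets.
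\end{abstract}

\section{Introduction}
A distributed storage system (DSS) keeps each file redundantly on several nodes. Given room for $m$ copies of a file, a designer can place full replicas on $m$ nodes, spread coded pieces thinly over many nodes, or choose anything in between. This storage allocation decides how likely a download is to succeed and how long it takes.

The probability of success is studied in \cite{LDH}. For speed, the known results favor replication when the service time of a node is exponential and does not depend on how much it stores. Leong, Dimakis and Ho \cite{LDHdelay} showed that, for an integer budget, replication minimizes the expected recovery delay among symmetric allocations. Noori, Soljanin and Ardakani \cite{NSA} showed that it maximizes the service rate among quasi-symmetric allocations under two models of random access (see also \cite{PNS}). These analyses follow one request in isolation, and fork-join queueing is left open in \cite{NSA}.

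With queueing, a quasi-symmetric allocation becomes the $(n,k)$ fork-join system of Joshi, Liu and Soljanin \cite{JLS}. For $1<k<n$, its mean delay has been studied through bounds and approximations \cite{JLS,JSW,WLSZ,BPC}, and its stability region was established recently by Gao, Iravani and Perry \cite{GIP}. Coding has been found to help when smaller pieces are served proportionally faster \cite{JLS,LRS}, or when it is compared with replicating each piece separately \cite{HPZR,BPC,DS}. Neither advantage is present in the model of \cite{NSA}, where one node returns a whole replica as quickly as a small piece. To our knowledge, the optimal allocation for this model under queueing has not been determined before.

Let requests arrive at rate $\lambda$, let each node serve at rate $\mu$, and let $m\ge2$ be an integer. Write $\Ts(\alpha)$ for the mean download time under fork-join scheduling when $m\alpha$ accessible nodes each store a fraction $1/\alpha$ of the file. Our main result (Theorem~\ref{T order}) is that
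\begin{align*}
\Ts(1)&<\Ts(2)<\Ts(3)<\cdots &&\text{if } 0<\lambda<\mu,\\
\Ts(1)&=\Ts(2)=\Ts(3)=\cdots &&\text{if } \lambda=\mu,\\
\Ts(1)&>\Ts(2)>\Ts(3)>\cdots &&\text{if } \mu<\lambda<m\mu .
\end{align*}
Thus replication turns from the best quasi-symmetric allocation into the worst as soon as the load exceeds a fraction $1/m$ of the capacity. In the last case the same order holds for every moment.

We then drop the restriction to quasi-symmetric allocations. For $\lambda\le\mu$, replication is optimal among all allocations and scheduling policies. For $\mu<\lambda<m\mu$, storing one coded block per node is the unique optimum under fork-join scheduling, provided that there are enough nodes to do so (Theorem~\ref{T opt}). If instead the number of nodes is a given multiple of $m$ and the file is arbitrarily divisible, we prove only that maximal spreading is within a factor $10/9$ of the best allocation and policy, and that this factor tends to $1$ in heavy traffic (Theorem~\ref{T nodes}). Theorem~\ref{T access} treats the access models of \cite{NSA}, with the accessible set fixed on the time scale of the queue.

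Two effects compete here. Spreading makes a request wait for more nodes, but it also makes service more regular, which shortens queues. They are weighed against each other by the identity
\[
(m-1)\mu\,\E Q=\lambda+(\lambda-\mu)\,\E R,
\]
valid for quasi-symmetric allocations under fork-join scheduling. Here $Q$ is the number of requests present and $R$ is the amount of data that they still need. The main step is to prove that $\E R$ decreases with spreading at every stable load, although we cannot compute it. The sign of $\lambda-\mu$ then settles the comparison.

Section~\ref{S model} sets up the model. Section~\ref{S analysis} proves the identity and the comparison lemmas, and Section~\ref{S opt} applies them to the allocation problem, with numerical examples. Section~\ref{S conc} lists what remains open.

\section{System Model and Problem Definition}\label{S model}
We take the storage and access models from \cite{NSA} and add queues at the nodes.

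\subsection{Storage Model}
A file of $F$ blocks is encoded by a maximum distance separable code into at most $mF$ blocks, where $m\ge2$ is an integer. The blocks are stored on $N\ge m$ nodes. An \emph{allocation} is a vector $x\in[0,1]^N$ with $\sum_i x_i\le m$, where the \emph{share} $x_i$ is the content of node $i$ in units of the file size. It is a \emph{block allocation} if every $Fx_i$ is an integer. Statements about arbitrary allocations allow real shares. A set $B$ of nodes recovers the file iff $x(B):=\sum_{i\in B}x_i\ge1$.

For an integer $\alpha$ with $1\le\alpha\le N/m$, the \emph{quasi-symmetric} allocation $u_\alpha$ gives the share $1/\alpha$ to $m\alpha$ nodes. Minimal spreading, or replication, is $u_1$. Uniqueness of an allocation is always meant up to relabeling the nodes.

\subsection{Data Access Model}
Requests can use only a set $\A$ of accessible nodes. Under \emph{full access}, $\A$ contains all nodes. Under \emph{fixed-size access}, it is a uniformly random $r$-subset. Under \emph{probabilistic access}, each node is missing from it independently with probability $p$. We assume that $\A$ is common to all requests and stays fixed while the queue reaches its steady state, as with node or link outages.

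\subsection{Service Model}
Requests arrive as a Poisson process of rate $\lambda>0$. A node works on one request at a time and delivers its whole share after an independent exponential time of rate $\mu$. Equivalently, each node has an independent Poisson clock of rate $\mu$, and at each tick it delivers to the request it is working on, if any. A node delivers to a given request at most once.

Let $B_j$ be the set of nodes that have delivered to request $j$. The request leaves as soon as $x(B_j)\ge1$, and its other tasks are canceled. We denote by $Q$ the number of requests present, and by
\[
R=\sum_{j}\bigl(1-x(B_j)\bigr)\le Q
\]
the total amount that they still need.

A \emph{policy} decides, from the past only, on which request each node works. It may preempt and it may idle. Under the \emph{fork-join} policy, each node works on the oldest request present to which it has not yet delivered. With $n$ accessible shares of size $1/k$, this is the $(n,k)$ fork-join system.

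\subsection{Problem Definition}
Expectations refer to a steady state, in which the system state and the scheduling decisions are stationary. Let $D$ be the download time of a request. By Little's law, its mean is $\Ts=\E Q/\lambda$. We set $\Ts$ and all higher moments to $\infty$ if there is no steady state.

Under full access, the problem is to minimize $\Ts$. We write $\Ts(\alpha)$ for its value under $u_\alpha$ and the fork-join policy. Replication gives an M/M/1 queue, so $\Ts(1)=1/(m\mu-\lambda)$ for $\lambda<m\mu$. Under random access, the problem is to maximize the service rate
\begin{equation}\label{e rate}
\mus=\sum_{\A}\frac{P(\A)}{\Ts^{\A}},
\end{equation}
where $\Ts^{\A}$ is the mean download time when the accessible set is $\A$, and $1/\infty=0$. Without queueing, \eqref{e rate} is the measure introduced in \cite{NSA}.

\section{Analysis of $\Ts$}\label{S analysis}
Access is full until Section~\ref{S access}. In all lemmas and proofs we choose the time unit so that $\mu=1$.

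The \emph{drift} of a function $f$ of the state is its expected rate of change. We repeatedly use the fact that the drift has mean zero in steady state whenever the jumps of $f$ are bounded by an integrable function of the state. For bounded $f$ this is stationarity. In general, truncate $f$ to $[-K,K]$, which does not enlarge its jumps, and let $K\to\infty$. This way of using test functions is standard; see \cite{ES}.

\subsection{An Inequality for All Allocations and Policies}

\begin{lem}\label{L basic}
For any allocation with total $z=\sum_i x_i$ and any policy with $\E Q<\infty$,
\begin{equation}\label{e basic}
(z-1)\E Q\ge\lambda+(\lambda-1)\E R .
\end{equation}
\end{lem}

\begin{IEEEproof}
Number the requests present and let
\[
\Phi=\sum_{j\le l}\bigl(1-x(B_j\cup B_l)\bigr).
\]
An arrival raises $\Phi$ by $1+R$. Let $Q_i$ be the number of requests $l$ with $i\notin B_l$. When node $i$ delivers to request $j$, exactly $Q_i$ terms fall by $x_i$. If $j$ then leaves, the terms that involve $j$ are deleted. They are all nonpositive at that moment, so deleting them cannot lower $\Phi$. Hence a tick of node $i$ lowers $\Phi$ by at most $x_iQ_i$. Moreover,
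\[
\sum_i x_iQ_i=\sum_l\bigl(z-x(B_l)\bigr)=(z-1)Q+R .
\]
The drift of $\Phi$ is therefore at least $\lambda(1+R)-(z-1)Q-R$. The jumps of $\Phi$ are $O(Q+1)$, so the drift has mean zero.
\end{IEEEproof}

\subsection{The Fork-Join Dynamics}
The rest of this section concerns the fork-join policy. Ignore the empty nodes, and number the requests from the newest to the oldest. Then $B_1\subseteq\cdots\subseteq B_Q$. Requests leave one at a time in order of arrival, and none is affected by later arrivals. Under these conditions, the distributional form of Little's law \cite{KS} says that $Q$ has the law of the number of points of an independent rate-$\lambda$ Poisson process in $[0,D]$. Thus, for integers $\nu\ge1$,
\begin{equation}\label{e little}
\E\binom{Q}{\nu}=\frac{\lambda^\nu}{\nu!}\,\E D^\nu .
\end{equation}

Fix an integer $k\ge1$, and suppose that all $b_i=kx_i$ are integers, with sum $n\ge k$. Put $d_j=k(1-x(B_j))$ for $j\le Q$, and $d_j=0$ for $j>Q$. Since $k\ge d_1\ge\cdots\ge d_Q\ge1$, there is a vector $Y\in\Z_+^k$, unique up to order, with exactly $d_j$ coordinates that are at least $j$, for each $j\ge1$. Writing $|y|=\sum_a y_a$, we have
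\[
Q=\max_a Y_a,\qquad kR=|Y| .
\]

Let $S_a$ be the map that lowers coordinate $a$ by one if it is positive. Let $S_*$ lower a largest coordinate by one if it is positive, with ties broken by a fixed priority order of the indices. With $\mathbf 1$ the all-one vector, define the generator
\begin{equation}\label{e gen}
L_{n,k}f(y)=\lambda\bigl[f(y+\mathbf 1)-f(y)\bigr]+\sum_{a=1}^k\bigl[f(S_ay)-f(y)\bigr]+(n-k)\bigl[f(S_*y)-f(y)\bigr].
\end{equation}
The multiset of coordinates of this chain is again a Markov chain, and its law does not depend on the priority order.

Let $e_a$ be the $a$th unit vector and $\partial_af(y)=f(y+e_a)-f(y)$. Denote by $\C$ the set of symmetric functions $f$ on $\Z_+^k$ for which every $\partial_af$ is nonnegative and nondecreasing in all coordinates.

\begin{lem}\label{L drift}
For $f\in\C$, the drift of $f(Y)$ is at least $L_{n,k}f(Y)$. In the $(n,k)$ fork-join system, it equals $L_{n,k}f(Y)$ for every symmetric $f$.
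\end{lem}

\begin{IEEEproof}
An arrival maps $Y$ to $Y+\mathbf 1$. For $1\le j\le Q$, let $c_j=d_j-d_{j+1}$ be the number of coordinates equal to $j$. Let $\delta_j$ be the decrease of $f$ when one of them is lowered, with $\delta_j=0$ if $c_j=0$.

For $j<Q$, the nodes working on request $j$ are those in $B_{j+1}\setminus B_j$, and their $b_i$ sum to $c_j$. The nodes working on request $Q$ are those outside $B_Q$, and their $b_i$ sum to $c_Q+n-k$. A delivery by node $i$ to request $j$ lowers $\min(b_i,c_j)$ of the coordinates equal to $j$. Lower them one at a time. If $f\in\C$, each step decreases $f$ by at most $\delta_j$, so the total decrease is at most
\begin{equation}\label{e step}
\min(b_i,c_j)\,\delta_j\le b_i\delta_j .
\end{equation}
Summing over the nodes gives $\sum_jc_j\delta_j+(n-k)\delta_Q$, which is the decrease in \eqref{e gen}. If every nonzero $b_i$ is $1$, each delivery lowers exactly one coordinate, and equality holds for any symmetric $f$.
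\end{IEEEproof}

The equality case is the projection of the $(n,k)$ system onto $k$ queues given in \cite[Sec.~4.1]{GIP}. It is equivalent to the tandem description in \cite{BPC}. From now on we identify the $(n,k)$ system with the chain \eqref{e gen}, which is irreducible on $\Z_+^k$. Since $k\max_a y_a^\nu\ge\sum_ay_a^\nu$,
\[
L_{n,k}\sum_a y_a^{\nu+1}\le-(\nu+1)\Bigl(\frac nk-\lambda\Bigr)\sum_ay_a^\nu+O\bigl(1+|y|^{\nu-1}\bigr).
\]
By Foster's criterion, the chain is ergodic for $\lambda<n/k$, as shown in \cite{GIP}, and its stationary law has all moments.

\begin{corol}\label{C moments}
For an integer $\nu\ge1$, let
\[
\varphi_\nu(j)=\lambda\binom{j+1}{\nu}-\binom j\nu=(\lambda-1)\binom{j+1}{\nu}+\binom{j}{\nu-1}.
\]
If $\E Q^\nu<\infty$, then
\begin{equation}\label{e moments}
(n-k)\,\E\binom Q\nu\ge\E\sum_{a=1}^k\varphi_\nu(Y_a),
\end{equation}
with equality in the $(n,k)$ system. In particular, for that system with $z=n/k>\lambda$,
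\begin{equation}\label{e identity}
(z-1)\Ts=1+\frac{\lambda-1}{\lambda}\,\E R .
\end{equation}
\end{corol}

\begin{IEEEproof}
The function $f(y)=\sum_a\binom{y_a+1}{\nu+1}$ is in $\C$, its jumps are $O((Q+1)^\nu)$, and
\[
L_{n,k}f(Y)=\sum_a\varphi_\nu(Y_a)-(n-k)\binom Q\nu .
\]
Apply Lemma~\ref{L drift}. For \eqref{e identity}, take $\nu=1$, where $\varphi_1(j)=\lambda+(\lambda-1)j$.
\end{IEEEproof}

In the original time unit, \eqref{e identity} shows that at $\lambda=\mu$ every $(n,k)$ system with $n>k$ has mean download time exactly $k/((n-k)\mu)$.

\subsection{Spreading Reduces the Backlog}
We now compare the right side of \eqref{e moments} across allocations. Fix a polynomial $\varphi$ of degree $\nu\ge1$ that is convex and nondecreasing on $\Z_+$, and assume $\lambda<m$. For the $(mk,k)$ system, define the stationary and transient costs
\[
M_k=\frac1k\,\E\sum_{a=1}^k\varphi(Y_a),\qquad
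V_t(y)=\E\Bigl[\sum_{a=1}^k\varphi(Y_a(t))\Bigm| Y(0)=y\Bigr].
\]
Let $\nabla V_t(y)=V_t(y)-V_t(S_*y)$. The next lemma is a supermodularity property of the kind used in queueing control \cite{Koole}.

\begin{lem}\label{L cone}
For every $t\ge0$, we have $V_t\in\C$, and $\nabla V_t$ is nonnegative and nondecreasing in all coordinates. Also, $|V_t(y)|\le K(1+|y|)^\nu$ with $K$ independent of $t$, and $V_t(y)\to kM_k$ as $t\to\infty$.
\end{lem}

\begin{IEEEproof}
Construct the chain by applying the maps $y\mapsto y+\mathbf 1$, $S_1,\dots,S_k$ and $S_*$ at the points of independent Poisson processes. All these maps preserve the coordinatewise order. This needs checking only for $S_*$. Let $y\le y'$ with $y'\ne0$, and let $S_*$ select coordinate $b$ in $y'$. If $y_b<y'_b$, then $S_*y\le y\le S_*y'$. If $y_b=y'_b$, then $b$ is a maximizer of $y$, and every maximizer of $y$ is a maximizer of $y'$. So $b$ is also selected in $y$, and again $S_*y\le S_*y'$.

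Fix an index $a$. Start $Y$ from $y$, with a priority order in which $a$ is first. Start $Y'$ from $y+e_a$, with the same Poisson processes and the same order, except that $a$ is last. Let $\sigma$ be the first time at which $S_a$ is applied while $Y_a=0$, or $S_*$ is applied while $Y=0$.

We claim that $Y'=Y+e_a$ before $\sigma$. Again only $S_*$ needs checking. If $a$ is a maximizer of $Y\neq0$, it is the unique maximizer of $Y'$, and both copies select $a$. Otherwise both select the same coordinate other than $a$. At time $\sigma$ the copies become equal, so from then on their multisets have the same conditional law. Consequently,
\[
\partial_aV_t(y)=\E\Bigl[\bigl(\varphi(Y_a(t)+1)-\varphi(Y_a(t))\bigr)\,\mathbb{I}\{\sigma>t\}\Bigr].
\]
Because the maps preserve order, $Y_a(t)$ and $\sigma$ are nondecreasing in $y$ on each sample path. Both factors above are therefore nonnegative and nondecreasing in $y$. Since $V_t$ is symmetric, $V_t\in\C$.

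We have $\nabla V_t(0)=0$. For $y\ne0$, we have $\nabla V_t(y)=\partial_aV_t(y-e_a)\ge0$ for any maximizer $a$ of $y$. The vectors $y$ and $y+e_b$ always have a common maximizer, so $\nabla V_t(y+e_b)\ge\nabla V_t(y)$.

Finally, repeated use of the coupling shows that $|Y(t)|$ started from $y$ is stochastically at most $|y|$ plus its value started from $0$. By order preservation, the latter is stochastically at most the stationary $|Y|$, which has all moments. This gives the bound on $V_t$ and uniform integrability. The limit then follows from ergodicity.
\end{IEEEproof}

The transition rates are bounded, so $\frac{d}{dt}V_t=L_{mk,k}V_t$. The bound in Lemma~\ref{L cone} justifies taking derivatives and limits in $t$ under the expectations in the next two proofs.

\begin{lem}\label{L split}
Consider any allocation whose shares are multiples of $1/k$. If $\E Q^\nu<\infty$ under the fork-join policy, then $\E\sum_{a=1}^k\varphi(Y_a)\ge kM_k$.
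\end{lem}

\begin{IEEEproof}
A steady state requires $n\ge k$, and the budget gives $n\le mk$. Fix $t$. By Lemmas~\ref{L drift} and~\ref{L cone}, the drift of $V_t(Y)$ under the given allocation is at least
\[
L_{n,k}V_t=L_{mk,k}V_t+(mk-n)\nabla V_t\ge\frac{d}{dt}V_t .
\]
The drift has mean zero, so $\E V_t(Y)$ is nonincreasing in $t$. It equals $\E\sum_a\varphi(Y_a)$ at $t=0$ and tends to $kM_k$.
\end{IEEEproof}

Lemma~\ref{L split} compares $u_\alpha$ with $u_k$ only when $\alpha$ divides $k$. To compare consecutive code lengths, we sum over all ways of deleting one coordinate, a device familiar from Han's entropy inequality \cite{Han}.

\begin{lem}\label{L mono}
For every $k\ge1$, $M_{k+1}<M_k$.
\end{lem}

\begin{IEEEproof}
Let $V_t$ belong to the $(mk,k)$ system. For $y\in\Z_+^{k+1}$, let $y^{(a)}\in\Z_+^k$ be $y$ with coordinate $a$ deleted, and put
\[
W_t(y)=\sum_{a=1}^{k+1}V_t(y^{(a)}).
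\]
We compare $L_{m(k+1),k+1}W_t(y)$ with $\frac{d}{dt}W_t(y)=\sum_a(L_{mk,k}V_t)(y^{(a)})$. The first two terms of \eqref{e gen} contribute equally to both.

For the last term, let $b$ be the coordinate of $y$ selected by $S_*$ (any coordinate if $y=0$). Lowering it leaves $y^{(b)}$ unchanged and lowers a largest coordinate of every other $y^{(a)}$. The two contributions are therefore
\[
-(m-1)(k+1)\sum_{a\ne b}\nabla V_t(y^{(a)})\qquad\text{and}\qquad-(m-1)k\sum_{a}\nabla V_t(y^{(a)}),
\]
respectively. It follows that $\frac{d}{dt}W_t=L_{m(k+1),k+1}W_t+\Gamma_t$, where
\[
\Gamma_t(y)=(m-1)\sum_{a\ne b}\bigl[\nabla V_t(y^{(a)})-\nabla V_t(y^{(b)})\bigr].
\]
Up to order, $y^{(a)}$ is $y^{(b)}$ with the entry $y_a$ replaced by $y_b\ge y_a$. Hence $\Gamma_t\ge0$ by Lemma~\ref{L cone}.

Now let $Y$ have the stationary law of the $(m(k+1),k+1)$ system. Then $\frac{d}{dt}\E W_t(Y)=\E\Gamma_t(Y)$. Also, $\E W_0(Y)=k(k+1)M_{k+1}$ and $\E W_t(Y)\to k(k+1)M_k$. Therefore
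\[
k(k+1)(M_k-M_{k+1})=\int_0^\infty\E\Gamma_t(Y)\,dt .
\]
Choose $j\ge1$ with $\varphi(j)>\varphi(j-1)$. The state $je_1$ has positive probability, and $\Gamma_0(je_1)=(m-1)k[\varphi(j)-\varphi(j-1)]>0$. By continuity in $t$, the integral is positive.
\end{IEEEproof}

\section{Optimal Storage Allocation}\label{S opt}

\subsection{Full Access}
Corollary~\ref{C moments} and Lemma~\ref{L mono} order all quasi-symmetric allocations at every stable load.

\begin{theo}\label{T order}
Assume full access and the fork-join policy.
\begin{enumerate}
\item If $0<\lambda<\mu$, then $\Ts(\alpha)$ is strictly increasing in $\alpha$.
\item If $\lambda=\mu$, then $\Ts(\alpha)=1/((m-1)\mu)$ for every $\alpha$.
\item If $\mu<\lambda<m\mu$, then $\Ts(\alpha)$ is strictly decreasing in $\alpha$. So is $\E D^\nu$, for every integer $\nu\ge1$.
\end{enumerate}
\end{theo}

\begin{IEEEproof}
For $\varphi(j)=j$ we have $M_\alpha=\E R$, which is strictly decreasing in $\alpha$ by Lemma~\ref{L mono}. The claims on the mean follow from \eqref{e identity} with $z=m$.

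If $\lambda>1$, then $\varphi_\nu$ has degree $\nu$ and is convex and nondecreasing on $\Z_+$. For $\varphi=\varphi_\nu$, Corollary~\ref{C moments} gives $(m-1)\E\binom Q\nu=M_\alpha$. Apply Lemma~\ref{L mono} and \eqref{e little}.
\end{IEEEproof}

The two extremes are also optimal among allocations that are not quasi-symmetric.

\begin{theo}\label{T opt}
Assume full access.
\begin{enumerate}
\item If $\lambda\le\mu$, every allocation and policy satisfies $\Ts\ge\Ts(1)$. If $\lambda<\mu$, replication is the only allocation that can attain equality.
\item If $\mu<\lambda<m\mu$ and $N\ge mF$, then for every integer $\nu\ge1$, $u_F$ is the unique block allocation that minimizes $\E D^\nu$ under the fork-join policy.
\end{enumerate}
\end{theo}

\begin{IEEEproof}
1) Suppose $\E Q<\infty$, and rewrite \eqref{e basic} as
\begin{equation}\label{e low}
(z-\lambda)\E Q\ge\lambda+(1-\lambda)\E[Q-R].
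\end{equation}
For $\lambda\le1$, this gives $z>\lambda$ and $\Ts\ge1/(z-\lambda)\ge1/(m-\lambda)$. If $\lambda<1$, equality forces $Q=R$ almost surely, so no share in $(0,1)$ is ever delivered. Deleting these shares then leaves $\Ts$ unchanged. By the bound just proved, the remaining shares must still total $m$. Hence $x$ is replication.

2) Take a block allocation with $\E D^\nu<\infty$, and set $k=F$ and $\varphi=\varphi_\nu$. By Corollary~\ref{C moments} and Lemma~\ref{L split},
\[
(mk-k)\,\E\binom Q\nu\ge(n-k)\,\E\binom Q\nu\ge\E\sum_a\varphi_\nu(Y_a)\ge kM_k .
\]
Equality holds throughout for $u_F$, so $u_F$ is optimal by \eqref{e little}.

Suppose that $x$ is also optimal. Equality in the first step gives $\sum_ix_i=m$. Equality in the second step excludes any set $B$ and node $i\notin B$ with
\begin{equation}\label{e over}
x(B)<1<x(B)+x_i .
\end{equation}
Indeed, the state with $Q=\nu$, $B_\nu=B$ and all other $B_j$ empty is reachable from the empty state, so it has positive probability. In that state $b_i>c_\nu$, and $\delta_\nu=1$ for the function used in Corollary~\ref{C moments}. Then \eqref{e step}, and hence \eqref{e moments}, would be strict.

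Next suppose that $0<x_h<x_i$ for two nodes $h,i$. List the nodes other than $i$, starting with $h$. Their total is at least $m-1\ge1$. Since \eqref{e over} is excluded, some initial segment $H$ of the list has $x(H)=1$. But then $B=H\setminus\{h\}$ and $i$ satisfy \eqref{e over}, a contradiction.

So all positive shares are equal. Using once more that \eqref{e over} is excluded, they equal $1/\alpha$ for an integer $\alpha\le F$. Theorem~\ref{T order} now forces $\alpha=F$.
\end{IEEEproof}

\subsection{Full Access with a Limited Number of Nodes}
Here the number of nodes limits the spreading, and the shares may be arbitrary. Theorem~\ref{T opt} already covers $\lambda\le\mu$. For $\lambda>\mu$, we prove a lower bound for every design and a nearby upper bound for maximal spreading. Put $\eta_k=(k-1)/(2k)$.

\begin{lem}\label{L lower}
Let $N=m\alpha$ and $1<\lambda<m$. Every allocation and policy satisfies
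\[
\Ts\ge\frac{1-\eta_\alpha}{m-\lambda}+\frac{\eta_\alpha}{m-1}.
\]
\end{lem}

\begin{IEEEproof}
Assume $\E Q<\infty$. Let $g(v)=v(v+1/\alpha)$ for $v\ge0$ and $g(v)=0$ for $v<0$. This function is convex and nondecreasing. A tick of node $i$ lowers $R$ by at most $x_i$, and by Jensen's inequality,
\[
\sum_{i=1}^Ng(R-x_i)\ge Ng(R-1/\alpha)\ge N(R-1/\alpha)R .
\]
The drift of $g(R)$ is thus at least $\lambda(2R+1+1/\alpha)-2mR$. It follows that $\E R\ge\lambda(1-\eta_\alpha)/(m-\lambda)$. Substitute this in \eqref{e basic}, and use $z\le m$ and $\lambda-1=(m-1)-(m-\lambda)$.
\end{IEEEproof}

\begin{lem}\label{L upper}
In the $(n,k)$ fork-join system with $1<\lambda<z=n/k$,
\begin{equation}\label{e upper}
\Ts\le\frac{1-\eta_k}{z-\lambda}+\frac{\eta_k}{z-1}+\frac{\eta_k(\lambda-1)}{\lambda(z-1)^2}
=\frac1{z-\lambda}\Bigl(1-\frac{\eta_k(\lambda-1)^2z}{\lambda(z-1)^2}\Bigr).
\end{equation}
\end{lem}

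\begin{IEEEproof}
Let $I=\#\{a:Y_a=0\}+(n-k)\mathbb{I}\{Y=0\}$ be the number of idle nodes. The sum $|Y|$ rises by $k$ at rate $\lambda$ and falls by one at rate $n-I$. The test functions $|y|$ and $|y|(|y|+1)$ give
\begin{equation}\label{e idle}
\E I=n-k\lambda,\qquad \E R=\frac{\lambda(1-\eta_k)}{z-\lambda}+\frac{\E[I|Y|]}{k\,\E I}.
\end{equation}

It remains to bound the last term. Put $\theta=1/\lambda$. Let $L^\circ$ be the operator \eqref{e gen} modified so that $S_a$ and $S_*$ also lower a zero coordinate, to $-1$. The added transitions have total rate $I$.

First take $f(y)=\sum_a\theta^{y_a}$. The first two terms of $L^\circ f$ cancel, leaving $(n-k)(\lambda-1)\theta^Q$. Each added transition raises $f$ by $\lambda-1$. Since $\E L_{n,k}f=0$, we obtain
\begin{equation}\label{e exp}
(n-k)\,\E\theta^Q=\E I .
\end{equation}

Next take $f(y)=\sum_{a<b}\psi(y_a,y_b)$, where
\[
\psi(v,w)=\theta^{\min(v,w)}\Bigl(|v-w|-\frac{\lambda+1}{\lambda-1}\Bigr).
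\]
For integers $v\ge w$, including $v=w$, direct calculation gives
\begin{align*}
\lambda[\psi(v+1,w+1)-\psi(v,w)]&=\theta^w[\lambda+1-(\lambda-1)(v-w)],\\
\psi(v-1,w)-\psi(v,w)&=-\theta^w,\\
\psi(v,w-1)-\psi(v,w)&=\theta^w[(\lambda-1)(v-w)-1].
\end{align*}
These three quantities sum to $(\lambda-1)\theta^w$. With $\epsilon_a=\theta^{Y_a}-\theta^Q\ge0$, it follows that
\begin{align*}
L^\circ f&=(\lambda-1)\sum_{a<b}\bigl[\theta^Q+\max(\epsilon_a,\epsilon_b)\bigr]-(n-k)\Bigl[(k-1)\theta^Q+\sum_a\epsilon_a\Bigr]\\
&\le(k-1)\Bigl[\frac{(\lambda-1)k}{2}-(n-k)\Bigr]\theta^Q .
\end{align*}
Here we used $\sum_{a<b}\max(\epsilon_a,\epsilon_b)\le(k-1)\sum_a\epsilon_a$ and $(\lambda-1)(k-1)\le n-k$.

Each added transition changes $f$ by $(\lambda-1)|Y|-(k-1)$. So $\E L_{n,k}f=0$ and \eqref{e exp} yield
\[
(\lambda-1)\E[I|Y|]=(k-1)\E I+\E L^\circ f\le\frac{(\lambda-1)k(k-1)}{2(n-k)}\,\E I .
\]
The last term of \eqref{e idle} is therefore at most $\eta_k/(z-1)$. Substitution in \eqref{e identity} proves the lemma.
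\end{IEEEproof}

\begin{theo}\label{T nodes}
Assume full access, $N=m\alpha$ and $\mu<\lambda<m\mu$. Let $T^*$ be the infimum of $\Ts$ over all allocations and policies, and let
\[
T_0=\frac{\alpha+1}{2\alpha(m\mu-\lambda)}+\frac{\alpha-1}{2\alpha(m-1)\mu}.
\]
Then
\[
T_0\le T^*\le\Ts(\alpha)\le T_0+\frac{(\alpha-1)(\lambda-\mu)}{2\alpha(m-1)^2\lambda\mu}\le\frac{10}{9}\,T_0 .
\]
As $\lambda\uparrow m\mu$, we have $\Ts(\alpha)/T^*\to1$ and $\Ts(1)/T^*\to2\alpha/(\alpha+1)$.
\end{theo}

\begin{IEEEproof}
Lemmas~\ref{L lower} and~\ref{L upper} give all but the last inequality. Put $v=(\lambda-1)/(m-1)\in(0,1)$, so that $\lambda\ge1+v$. Since $1-\eta_\alpha\ge\eta_\alpha$, the added term divided by $T_0$ is at most
\[
\frac{v(1-v)}{\lambda(2-v)}\le\frac{v(1-v)}{2+v(1-v)}\le\frac19 .
\]
The limits follow because the added term stays bounded while $T_0\to\infty$.
\end{IEEEproof}

Table~\ref{tab} illustrates the results for $N=30$, $m=3$ and $\mu=1$. For an isolated request, maximal spreading is about $19\%$ slower than replication. The two tie at one third of the capacity. At $\lambda=2.9$, maximal spreading cuts the mean download time by more than $42\%$, and it is within $1.3\%$ of the best allocation and policy.

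\begin{table}[h]
\centering
\caption{Mean download time for $N=30$, $m=3$, $\mu=1$. The intervals are the bounds of Theorem~\ref{T nodes}.}
\label{tab}
\begin{tabular}{lcccc}
\hline
 & Isolated request & $\lambda=1$ & $\lambda=2$ & $\lambda=2.9$\\
\hline
Replication ($\alpha=1$) & $0.333$ & $0.5$ & $1$ & $10$\\
Maximal spreading ($\alpha=10$) & $0.397$ & $0.5$ & $[0.775,\,0.832]$ & $[5.725,\,5.799]$\\
\hline
\end{tabular}
\end{table}

\subsection{Fixed-Size and Probabilistic Access}\label{S access}
Given $\A$, the system is a full-access system with total share $Z=x(\A)$. Lemmas~\ref{L basic} and~\ref{L upper} do not need an integer total, so they apply to it. Let $q$ be the probability that a given node is accessible, that is, $q=r/N$ or $q=1-p$.

\begin{theo}\label{T access}
Consider either access model, with $\A$ fixed on the time scale of the queue.
\begin{enumerate}
\item If $\lambda\le\mu$, replication with the fork-join policy maximizes $\mus$ over all allocations and policies. The same holds for an arbitrary distribution of $\A$, for a suitable choice of the $m$ nodes.
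\item If $\lambda>\mu$ and
\[
mq>\max\Bigl\{\frac{4\lambda}{\mu},\ \frac{64\lambda^2}{(\lambda-\mu)^2}\Bigr\},
\]
then under the fork-join policy, every $u_\alpha$ with $2\le\alpha\le N/m$ has a strictly higher $\mus$ than replication.
\end{enumerate}
\end{theo}

\begin{IEEEproof}
1) By \eqref{e low}, $\mus\le G(x):=\E(x(\A)-\lambda)^+$. The function $G$ is convex and nondecreasing. Since $m$ is an integer, the vertices of the polytope of allocations are the $0$--$1$ vectors with at most $m$ ones. So $G$ attains its maximum at a vector with exactly $m$ ones. For that allocation, each set $\A$ gives an M/M/1 queue of service rate $x(\A)$, and hence $\mus=G(x)$.

2) Put $\omega=mq$. Under $u_\alpha$, the variable $\alpha Z$ is hypergeometric or binomial, so $\E Z=\omega$ and $\operatorname{Var}Z\le\omega$. By Chebyshev's inequality, $P(Z\le\omega/2)\le4/\omega<1/2$. For replication this gives
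\[
\mus=\E(Z-\lambda)^+=\omega-\lambda+\E(\lambda-Z)^+\le\omega-\lambda+\frac{4\lambda}{\omega}.
\]

For $\alpha\ge2$, let $\kappa=\eta_\alpha(\lambda-1)^2/\lambda\ge(\lambda-1)^2/(4\lambda)$. Whenever $Z>\lambda$, \eqref{e upper} gives $(Z-\lambda)\Ts^{\A}\le1-\kappa/Z$, and so $1/\Ts^{\A}\ge(Z-\lambda)(1+\kappa/Z)$. Moreover, $1-\lambda/Z\ge1/2$ when $Z>\omega/2$. Therefore
\[
\mus\ge\omega-\lambda+\kappa\,\E(1-\lambda/Z)^+\ge\omega-\lambda+\frac{(\lambda-1)^2}{16\lambda}.
\]
The last term exceeds $4\lambda/\omega$ by assumption.
\end{IEEEproof}

Part 1 extends the two theorems of \cite{NSA} to all allocations and to all arrival rates up to $\mu$. Part 2 shows that, for any fixed $q>0$, no larger threshold works for all budgets.

\section{Conclusion}\label{S conc}
With exponential service times that do not depend on the share size, full access and fork-join scheduling, the choice between replication and coding depends only on whether requests arrive faster than one node can serve them. If they do not, replication is optimal. If they do, and the load is below capacity, every further step of spreading helps, and one block per node is optimal whenever there are enough nodes.

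We have not proved that maximal spreading is exactly optimal under fork-join scheduling for $\lambda>\mu$ when $N=m\alpha$ and the shares are arbitrary. Theorem~\ref{T nodes} leaves a factor of at most $10/9$ there. The optimal allocation under random access for $\lambda>\mu$ also remains open. Our analysis does not cover non-exponential service times, or systems in which each request draws its own accessible set.

\end{document}
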